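# Constant-Factor D-Optimal Probing for Loss and Jitter Tomography under Loop-Free Forwarding Rules

Claude

*Autonomous unpublished manuscript*

## I. Problem Formulation

### A. Network Model

Consider an undirected network $G=(V,L)$ with $d=|L|$ links, where parallel links are allowed. He et al. [1] allocate probes over a set of candidate paths supplied as a list. Here the candidates are all the routes allowed by a forwarding rule.

A *turn* is a node together with one or two of its incident links. A two-link turn lets a probe pass between these links. A one-link turn, or *terminal*, lets a probe begin or end at that end of the link. A *forwarding rule* is a set $T$ of turns, and a walk is *permitted* if every two consecutive links form a two-link turn of $T$. The candidate set $P$ consists of the permitted walks that have a terminal of $T$ at both ends, taken up to reversal.

We call $T$ *loop-free* if no permitted walk repeats a node. Examples include:

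- trees with any set of monitors;
- directed acyclic networks;
- up–down routing in a three-tier fat-tree;
- dimension-order routing in a mesh, with one link per direction.

The set $P$ can be exponentially large in $d$. Let $a_p\in\{0,1\}^L$ be the incidence vector of $p\in P$. As in [1], we assume identifiability, i.e., that these vectors span $\mathbb R^L$. Except in Section V-B, $T$ is loop-free.

### B. Loss and Jitter Tomography

Both models of [1] can be described by link lengths $z_l\ge0$ and a function $g$. Write $w_p=\sum_{l\in p}z_l$, and assume $w_p>0$ for all $p\in P$.

*1) Packet Loss Tomography:* Link $l$ has success rate $\theta_l$. Set $z_l=-\log\theta_l$ and $g(w)=e^w-1$.

*2) Delay Jitter Tomography:* Link $l$ adds $N(0,\theta_l)$ jitter. Set $z_l=\theta_l$ and $g(w)=w^2$.

Suppose that each probe takes path $p$ with probability $\phi_p$. By [1, Section IV-D], the Fisher information matrix (FIM) equals, up to a diagonal rescaling that does not involve $\phi$,

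$$
M(\mu)=\sum_{p\in P}\mu_pa_pa_p^T,\qquad \mu_p=\phi_p/g(w_p).
$$

Conversely, any nonzero weights $\mu\ge0$ define the allocation $\phi_p=\mu_pg(w_p)/\mathrm{cost}(\mu)$, where $\mathrm{cost}(\mu)=\sum_p\mu_pg(w_p)$. The D-optimal value is therefore

$$
\mathrm{OPT}=\max_{\mu}\ \frac{\det M(\mu)^{1/d}}{\mathrm{cost}(\mu)}. \tag{1}
$$

The *efficiency* of an allocation is its objective value divided by OPT. With efficiency $1/\kappa$, it takes $\kappa$ times as many probes to match the optimal volume of the Cramér–Rao error ellipsoid. As in [1], the design is computed for a given value of $\theta$.

### C. Main Problem: Experiment Design without Listing the Paths

When $|P|=d$, uniform probing is D-optimal [1]. In general, the determinant formula of [1] has one term for every $d$-subset of $P$. We ask: *can a nearly optimal allocation be computed directly from the forwarding rule?* The difficulty is that the rule is local, while the noise $g(w_p)$ depends nonlinearly on the whole route.

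**Theorem 1.** *Let $T$ be a loop-free rule for which the network is identifiable and all paths have positive length. Put $\kappa=e$ for loss tomography and $\kappa=2$ for jitter tomography. Let $Z$ be the value of the convex program (6), which has one variable per turn.*

1. *$Z/\kappa\le\mathrm{OPT}\le Z$.*
2. *For rational $\theta$ and $0<\epsilon<1$, a deterministic algorithm finds an allocation with efficiency at least $(1-\epsilon)/\kappa$, supported on at most $d(d+1)/2+1$ paths. Its running time is polynomial in $1/\epsilon$ and the encoding length of $(G,T,\theta)$.*
3. *In neither model can $\kappa$ in part 1 be replaced by a smaller constant.*

The constants do not depend on the topology, the hop counts or the link parameters. Part 3 concerns the bound $Z$. We leave open whether another polynomial-time method can approach efficiency one.

### D. Example

A *corridor* has nodes $v_0,\dots,v_{k+1}$. For $1\le i\le k$, join $v_{i-1}$ to $v_i$ by one *clean* link of length zero and $r$ *noisy* links of length $\gamma$. Join $v_k$ to $v_{k+1}$ by one link of length $B$. Probes start at any $v_i$ with $i\le k$ and move forward to $v_{k+1}$.

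Section V-A shows that two obvious designs can have efficiency arbitrarily close to zero here: probing a shortest basis, and probing all paths uniformly. The first crosses too few noisy links per probe, and the second crosses too many. Our algorithm controls this trade-off by generating long random routes and cutting them into pieces.

## II. Preliminary

### A. Background

The design methods for tomography in [1]–[3] work with an explicit list of candidates, as does the fast John ellipsoid algorithm of [4]. Their running times are therefore at least linear in $|P|$. For implicit path sets, the standard tool is a barycentric spanner [5]. Given a linear optimization oracle, it guarantees efficiency of order $1/d$. Designs over trajectories are studied in [6], [7], but there measurements are collected along the route, whereas a probe returns a single end-to-end value. We know of no earlier constant-factor guarantee for either model that avoids enumerating $P$.

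Several ingredients have precedents. Multiplicative path weights simplify least squares on trees [8], and random-walk structure is used for estimation from path sums in [9]. The expression (4) has the inclusion–exclusion form of the Bethe approximation [10]. We also use the orientation argument for 2-SAT [11], shifted grids [12], forward and backward martingales [13], and repeated Carathéodory reduction [14]. The new steps are the local lower bound on a path's cost and the cutting operation, which attains this bound within a factor $\kappa$ without reducing the determinant.

### B. Segments and Completions

Write a path as the alternating sequence of its turns and links. A *segment* is a stretch

$$
\sigma=(\tau_0,l_1,\tau_1,\dots,l_n,\tau_n),\qquad n\ge0,
$$

of such a sequence. Its *outer links* $l_0,l_{n+1}$ are the links immediately before and after it. They are determined by the end turns, and are absent where the path ends. Every segment has two orientations, and $\bar\sigma$ denotes the reverse of $\sigma$.

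For each end of each link, fix a shortest permitted continuation from that end to a terminal, possibly empty. One exists because every link lies on a path. The *completion* of $\sigma$ consists of $\sigma$, its outer links and their outward continuations. It is a permitted walk between terminals, so it belongs to $P$.

Let $R_l$ and $R_\tau$ be the lengths of the shortest paths in $P$ through link $l$ and through turn $\tau$. Then $R_\tau\ge R_l>0$ whenever $l\in\tau$. The completion of $\sigma$ has length

$$
W(\sigma)=\sum_{i=0}^nR_{\tau_i}-\sum_{i=1}^nR_{l_i}. \tag{2}
$$

Indeed, appending $(l_i,\tau_i)$ replaces the shortest continuation of $l_i$ by the shortest one that uses $\tau_i$. This adds $R_{\tau_i}-R_{l_i}$.

**Lemma 2.** *In both models, every segment satisfies*

$$
\sum_{i=0}^ng(R_{\tau_i})-\sum_{i=1}^ng(R_{l_i})\ \le\ g(W(\sigma))\ \le\ \frac{\prod_{i=0}^ng(R_{\tau_i})}{\prod_{i=1}^ng(R_{l_i})}.
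$$

*Proof.* Equality holds for $n=0$. Append $(l,\tau)$ to a segment with completed length $W$, and put $\delta=R_\tau-R_l\ge0$. The old completion contains $l$, so $W\ge R_l$. Both choices of $g$ are convex and log-concave. Hence

$$
g(W+\delta)-g(W)\ge g(R_\tau)-g(R_l),\qquad \frac{g(W+\delta)}{g(W)}\le\frac{g(R_\tau)}{g(R_l)},
$$

and induction applies. ∎

### C. Orientation of the Links

**Lemma 3.** *The links can be oriented and linearly ordered so that each turn has at most one link pointing into its node. If a turn has an incoming and an outgoing link, the incoming one comes first in the order.*

*Proof.* Form a digraph on the $2d$ directed links, with $f\to f'$ when $f'$ may follow $f$. It is acyclic because $T$ is loop-free. Let $\pi$ be a topological numbering. Give each link the direction with the larger number, and order the links by that number. If a turn had two incoming links $f,f'$, with reverses $\bar f,\bar f'$, then

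$$
\pi(f)<\pi(\bar f')<\pi(f')<\pi(\bar f)<\pi(f),
$$

which is impossible. The second assertion follows from the choice of $\pi$. ∎

Call a turn with no incoming link a *root*. A path with $n$ links has $n+1$ turns, so it has exactly one root. Its links form one or two branches directed away from that root.

## III. A Convex Bound on the D-Optimal Value

### A. Turn Flows

A vector $t\in\mathbb R_+^T$ is a *flow* if, for each link $l$, the turns containing $l$ have the same total weight $x_l$ at its two ends. Path weights $\mu$ induce the flow $t_\tau=\sum_{p\ni\tau}\mu_p$.

Conversely, a flow defines a random walk: on reaching an end of $l$, take turn $\tau$ with probability $t_\tau/x_l$. For paths and segments alike, put

$$
\nu(\sigma)=\frac{\prod_{i=0}^nt_{\tau_i}}{\prod_{i=1}^nx_{l_i}}, \tag{3}
$$

with value zero if the numerator vanishes. The walk terminates in both directions. Thus the total $\nu$-weight of the paths containing a segment $\sigma$ is $\nu(\sigma)$. In particular, $\nu$ induces $t$.

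Define the linear function

$$
c(t)=\sum_{\tau\in T}t_\tau g(R_\tau)-\sum_{l\in L}x_lg(R_l). \tag{4}
$$

If $\mu$ induces $t$, then $c(t)=\sum_p\mu_pc_p$, where $c_p$ is the lower bound of Lemma 2 for the whole path $p$. For any turn $\tau$ of $p$, pairing each link with its turn farther from $\tau$ shows that $c_p\ge g(R_\tau)$. Taking $\mu=\nu$ gives

$$
t_\tau g(R_\tau)\le c(t),\qquad x_lg(R_l)\le c(t). \tag{5}
$$

### B. Structure of the Determinant

Let $b_\tau\in\{0,1\}^L$ indicate the outgoing links of $\tau$. Let $\bar b_l$ be the average of $b_\tau$, with probabilities $t_\tau/x_l$, over the turns whose incoming link is $l$. Set $\bar b_l=0$ if $x_l=0$. Put $\xi_\tau=b_\tau-\bar b_l$ for these turns, and $\xi_\tau=b_\tau$ for roots. Define

$$
C(t)=\sum_\tau t_\tau\xi_\tau\xi_\tau^T=\sum_\tau t_\tau b_\tau b_\tau^T-\sum_lx_l\bar b_l\bar b_l^T
$$

and

$$
Z=\max\{\det C(t)^{1/d}:\ t\text{ is a flow},\ c(t)\le1\}. \tag{6}
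$$

Both $x_l$ and $x_l\bar b_l$ are linear in $t$, and $(x,y)\mapsto yy^T/x$ is matrix convex. So $C$ is matrix concave, and the objective of (6) is concave. By (5), the feasible set is a polytope. Note also that $\det C(t)>0$ forces $x_l>0$ for all $l$.

**Theorem 4.** *If $\mu$ induces $t$, then $\det M(\mu)\le\det C(t)$ and $c(t)\le\mathrm{cost}(\mu)$. Consequently, $\mathrm{OPT}\le Z$.*

*Proof.* The cost inequality is Lemma 2. Let $H$ be the matrix with columns $\bar b_l$. It is strictly triangular by Lemma 3, and

$$
(I-H)a_p=\sum_{\tau\in p}\xi_\tau .
$$

Group the links by their tail nodes. For a turn $\tau$ at node $v$, the vector $\xi_\tau$ is supported on the group of $v$. A path has at most one turn at $v$. Hence $C(t)$ is exactly the block-diagonal part of $(I-H)M(\mu)(I-H)^T$.

By Fischer's inequality, the determinant of a positive semidefinite matrix is at most that of its block-diagonal part. Since $\det(I-H)=1$, the claim follows. ∎

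## IV. Experiment Design by Cutting Random Routes

Fix a flow with all $x_l>0$. The weights $\nu$ can cost far more than $c(t)$, because the walk may accumulate many detours on one route. We now remove this excess.

### A. The Cutting Operation

Give each link a *mark* $\lambda_l\ge0$, to be chosen in Section IV-B. Lay the links of a path $p$ along a line as consecutive intervals of lengths $\lambda_l$, so that its turns are points. Superimpose the grid $U+\mathbb Z$, with $U$ uniform on $(0,1)$. A link is *cut* if its interval contains a grid point.

Deleting the cut links from the alternating sequence of $p$ leaves segments, called *pieces*. Each turn of $p$ lies in exactly one piece. Replace $p$ by the completions of all its pieces, and define

$$
\mu_{p'}=\sum_{p\in P}\nu(p)\,\mathbb E\big[\text{number of pieces of }p\text{ with completion }p'\big]. \tag{7}
$$

*1) Effect on the Determinant:*

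**Lemma 5.** *For every choice of marks, $\det M(\mu)\ge\det C(t)$.*

*Proof.* Generate $\nu$ by choosing a root $\tau$ with weight $t_\tau$ and running an independent walk along each of its outgoing links. Condition on the root and on the position of the grid relative to it.

Suppose that a walk enters $l$ with the next grid point at distance $s\in(0,1)$. Let $Q_l(s)$ be the expected incidence vector of the current completed piece from $l$ onward, and let $Q(s)$ have columns $Q_l(s)$. Write $\mathbf 1_l$ for the unit vector of $l$, and $h_l$ for the incidence vector of the fixed continuation from its head. Then

$$
Q_l(s)=\begin{cases}\mathbf 1_l+h_l,&s<\lambda_l,\\ \mathbf 1_l+Q(s-\lambda_l)\bar b_l,&s>\lambda_l.\end{cases}
$$

By Lemma 3, $Q_l(s)-\mathbf 1_l$ is supported on links later than $l$. Thus $\bar Q=\int_0^1Q(s)\,ds$ is triangular with unit diagonal.

Reveal the turns of a piece one at a time, moving away from the root. The conditional expectation of its completed incidence vector is a martingale. Revealing a non-root turn $\tau$, with the next grid point at distance $s$, gives the increment $Q(s)\xi_\tau$. This is true whether $\tau$ continues a piece or begins a new one after a cut.

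By orthogonality of martingale increments, the second moment of a completed piece is the sum of the second moments of its initial value and of its increments. Sum this identity over all pieces.

The paths through $\tau$ have total weight $t_\tau$, and $s$ is uniform given the path. By Jensen's inequality, a non-root turn therefore contributes

$$
t_\tau\int_0^1Q(s)\xi_\tau\xi_\tau^TQ(s)^T\,ds\ \succeq\ t_\tau\bar Q\xi_\tau\xi_\tau^T\bar Q^T.
$$

The piece containing a root $\tau$ has initial value $Q_l(s)$ or $Q_l(s)+Q_{l'}(1-s)$, according as $\tau$ has one or two links. Its average over $s$ is $\bar Q\xi_\tau$, so roots satisfy the same lower bound. The initial values of the other pieces contribute positive semidefinite terms. Hence $M(\mu)\succeq\bar QC(t)\bar Q^T$, and $\det\bar Q=1$. ∎

*2) Effect on the Cost:* Give an absent outer link the mark $\infty$. For an oriented segment $\sigma$, put $\Lambda=\sum_{i=1}^n\lambda_{l_i}$. Let $s$ now be the distance from $\tau_0$ *back* to the grid, and put $s'=1-s-\Lambda$. Up to null events, $\sigma$ is a piece exactly when $s$ belongs to

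$$
S(\sigma)=\{s\in(0,1):\ s<\lambda_{l_0},\ 0<s'<\lambda_{l_{n+1}}\}.
$$

Summing over oriented segments gives

$$
\mathrm{cost}(\mu)=\frac12\sum_\sigma\int_{S(\sigma)}\nu(\sigma)\,g(W(\sigma))\,ds. \tag{8}
$$

We use two properties of this sum.

- *Symmetry.* The map $(\sigma,s)\mapsto(\bar\sigma,s')$ is a measure-preserving involution of its domain.
- *Stopping.* Fix an oriented turn $\tau_0$ and $s<\min(1,\lambda_{l_0})$. Extend forward until the next link is cut or absent. The possible outcomes are precisely the segments $\sigma$ that start with $\tau_0$ and have $s\in S(\sigma)$. Under any random choice of successive turns, their probabilities sum to one.

For an end $v$ of link $l$, define

$$
\beta_{l,v}=\sum_{\tau\ni l\text{ at }v}\frac{t_\tau g(R_\tau)}{x_lg(R_l)}\ \ge1,
$$

and write $\beta_l,\beta_l'$ for the values at the two ends. Counting each two-link turn twice in (4) gives

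$$
2c(t)=\sum_lx_lg(R_l)(\beta_l+\beta_l'-2)+\sum_{\tau\text{ terminal}}t_\tau g(R_\tau). \tag{9}
$$

Together with (5), this implies

$$
\sum_lx_lg(R_l)(\beta_l+\beta_l')\le2(d+1)c(t). \tag{10}
$$

### B. Application to Loss and Jitter Tomography

The next two lemmas allow the marks to exceed their ideal values by $\eta\ge0$, so that they can be rounded later. In both proofs, $v_i$ is the node of $\tau_i$.

*1) Application to Packet Loss Tomography:* Put $\lambda_l^0=\frac12\log(\beta_l\beta_l')$.

**Lemma 6.** *If $\lambda_l^0\le\lambda_l\le\lambda_l^0+\eta$ for all $l$, then $\mathrm{cost}(\mu)\le e\,(1+(d+1)\eta)\,c(t)$.*

*Proof.* For an oriented segment, define

$$
F(\sigma)=t_{\tau_0}g(R_{\tau_0})\prod_{i=1}^n\frac{t_{\tau_i}g(R_{\tau_i})}{x_{l_i}g(R_{l_i})\beta_{l_i,v_i}}.
$$

By the definition of $\beta$, the factors in the product are transition probabilities. The upper bound of Lemma 2 gives

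$$
\nu(\sigma)g(W(\sigma))\le\sqrt{F(\sigma)F(\bar\sigma)}\prod_{i=1}^n\sqrt{\beta_{l_i}\beta'_{l_i}}\le e^{\Lambda}\sqrt{F(\sigma)F(\bar\sigma)}.
$$

Since $\Lambda=1-s-s'$, the last expression is at most $\frac e2\big(F(\sigma)e^{-2s}+F(\bar\sigma)e^{-2s'}\big)$. Substitute this in (8). Symmetry and then stopping yield

$$
\mathrm{cost}(\mu)\le\frac e2\sum_{\text{oriented }\tau_0}t_{\tau_0}g(R_{\tau_0})\int_0^{\lambda_{l_0}}e^{-2s}\,ds.
$$

Group the terms by $l_0$. Those with $l_0$ absent correspond to the terminals, once each, and have integral $1/2$. Those with $l_0=l$ have total coefficient $x_lg(R_l)(\beta_l+\beta_l')$. Moreover,

$$
(\beta_l+\beta_l')\int_0^{\lambda_l^0}e^{-2s}ds=\frac12\Big(\beta_l-\frac1{\beta_l}+\beta_l'-\frac1{\beta_l'}\Big)\le\beta_l+\beta_l'-2 .
$$

For $\eta=0$, comparison with (9) gives $e\,c(t)$. In general each integral grows by at most $\eta$, and (10) bounds the increase. ∎

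*Remark:* The argument applies to every positive, increasing, convex and log-concave $g$. For jitter, different marks give a better constant.

*2) Application to Delay Jitter Tomography:* Draw a turn $\tau$ at the end $v$ of $l$ with probability $t_\tau/x_l$. Let $m_{l,v}$ and $q_{l,v}$ be the first and second moments of $R_\tau-R_l$. Let $m_l$ and $q_l$ be their sums over the two ends, and put $\lambda_l^0=m_l/(2R_l)$. Expanding $R_\tau^2$ gives

$$
R_l^2(\beta_l+\beta_l'-2)=4\lambda_l^0R_l^2+q_l. \tag{11}
$$

**Lemma 7.** *If $\lambda_l^0\le\lambda_l\le\lambda_l^0+\eta$ for all $l$, then $\mathrm{cost}(\mu)\le2\,(1+(d+1)\eta)\,c(t)$.*

*Proof.* Define

$$
X(\sigma)=R_{\tau_0}+\sum_{i=1}^n\big(R_{\tau_i}-R_{l_i}-m_{l_i,v_i}\big).
$$

By (2),

$$
2W(\sigma)=X(\sigma)+X(\bar\sigma)+\sum_{i=1}^n2\lambda_{l_i}^0R_{l_i}.
$$

For $s\in S(\sigma)$, the numbers $1+2s$, $1+2s'$ and $2\lambda^0_{l_1},\dots,2\lambda^0_{l_n}$ sum to at most $4$. The Cauchy–Schwarz inequality with these weights gives

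$$
W(\sigma)^2\le\frac{X(\sigma)^2}{1+2s}+\frac{X(\bar\sigma)^2}{1+2s'}+\sum_{i=1}^n2\lambda_{l_i}^0R_{l_i}^2. \tag{12}
$$

Fix $\tau_0$ and $s$, and extend forward with the probabilities $t_\tau/x_l$ as in the stopping property. Whether a link is cut is known before the turn at its far end is drawn. Therefore $X$ is a martingale evaluated at a bounded stopping time, and

$$
\mathbb E X^2\le R_{\tau_0}^2+\mathbb E\sum_{i=1}^nq_{l_i,v_i}. \tag{13}
$$

Substitute (12) in (8). By symmetry, its first two terms contribute equally. Apply (13) to them, and bound $1/(1+2s)$ by $1$ in the terms containing $q$. Link $l$ is uncut with probability $u_l=\max(0,1-\lambda_l)$. Writing $J(\lambda)=\int_0^{\min(1,\lambda)}ds/(1+2s)$, we obtain

$$
\mathrm{cost}(\mu)\le\sum_lx_l\Big[R_l^2(\beta_l+\beta_l')J(\lambda_l)+u_l\big(2\lambda_l^0R_l^2+q_l\big)\Big]+J(\infty)\sum_{\tau\text{ terminal}}t_\tau R_\tau^2 .
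$$

First let $\eta=0$, and write $\lambda=\lambda_l^0$. By (11), the bracket equals

$$
R_l^2\big[(2+4\lambda)J(\lambda)+2\lambda u_l\big]+q_l\big[J(\lambda)+u_l\big].
$$

The coefficient of $q_l$ is at most $1$. The coefficient of $R_l^2$ is at most $4\lambda$. For $\lambda\le1$ this follows from $(1+2\lambda)\log(1+2\lambda)\le2\lambda+2\lambda^2$, and for $\lambda>1$ from $(1+2\lambda)\log3\le4\lambda$.

So the bracket is at most $R_l^2(\beta_l+\beta_l'-2)$. Since $J(\infty)<1$, (9) gives $\mathrm{cost}(\mu)\le2c(t)$. For general $\eta$, $u_l$ does not increase and $J(\lambda_l)$ increases by at most $\eta$. Inequality (10) completes the proof. ∎

### C. Computing the Design

*Proof of Theorem 1, parts 1 and 2.* Theorem 4 gives $\mathrm{OPT}\le Z$. Apply Lemma 5 and Lemma 6 or 7 to an optimal flow, with $\eta=0$. This gives $\mathrm{OPT}\ge Z/\kappa$.

For the algorithm, compute the continuations by dynamic programming on the acyclic digraph of Lemma 3. In both models, $g(R_l)$ and $g(R_\tau)$ are rational numbers of polynomial size. Program (6) maximizes a concave function over an explicit polytope. Uniform probing of any basis shows that $Z\ge\mathrm{OPT}\ge2^{-\mathrm{poly}}$. The ellipsoid method [15] therefore finds, in polynomial time, a rational feasible flow with value at least $(1-\epsilon/2)Z$.

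Let $K=\lceil4(d+1)/\epsilon\rceil$, and choose each mark as a multiple of $1/K$ in $[\lambda_l^0,\lambda_l^0+2/K]$. By Lemmas 5–7, the weights (7) have efficiency at least $(1-\epsilon)/\kappa$. It remains to represent them by a short list.

With these marks, only $\lfloor Ks\rfloor$ matters in (8). Pieces are thus generated by an acyclic Markov chain with $O(K|T|)$ states. A state records an oriented turn and the rounded position relative to the grid. To a partial route with incidence vector $a$, including its backward completion, attach the vector

$$
\psi(a)=(1,\ a,\ aa^T,\ e^{z^Ta}).
$$

For jitter, omit the last coordinate. Appending fixed links acts linearly on $\psi$. Both $M(\mu)$ and $\mathrm{cost}(\mu)$ are linear functions of $\sum_p\mu_p\psi(a_p)$.

Process the states in topological order. At each state, collect the weighted routes that start there or arrive from its predecessors. Replace their weights by a nonnegative basic solution with the same weighted sum of $\psi$. This leaves $O(d^2)$ routes and changes none of the sums at later states. These sums obey a linear recursion of polynomial size, so they and the basic solutions have polynomial encoding length.

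A last reduction of the completed routes, preserving only $M(\mu)$ and $\mathrm{cost}(\mu)$, leaves at most $d(d+1)/2+1$ paths. ∎

The closed-form design of [1] requires a basis of $d$ paths. We can also select one.

**Corollary 8.** *Under the assumptions of Theorem 1, part 2, one can find in polynomial time $d$ paths on which uniform probing has efficiency at least $(1-\epsilon)/(e\kappa)$.*

*Proof.* Given an explicit distribution on vectors in $\mathbb R^d$ with second moment $M$, the deterministic rounding of Nikolov [16] finds $d$ support vectors $y_i$ with $\det\sum_iy_iy_i^T\ge d!\det M$. Apply it to the vectors $a_p/\sqrt{g(w_p)}$ under the allocation of Theorem 1, and use $d!/d^d\ge e^{-d}$. ∎

*Remark:* When losses are small, it is better not to cut. Suppose that every path has success rate at least $\alpha$. Then $c_p\ge w_p\ge\alpha g(w_p)$, where the first inequality uses $g(0)=0$ and $g'\ge1$. By Lemma 5 with zero marks, the weights $\nu$ of an optimal flow have efficiency at least $\alpha$.

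## V. Limits of the Guarantee

### A. Sharpness of the Constants

The following proposition proves part 3 of Theorem 1.

**Proposition 9.** *The supremum of $Z/\mathrm{OPT}$ over the corridors of Section I-D is $e$ for loss and $2$ for jitter.*

*Proof.* Here $d=kr+k+1$. Let $n_p$ be the number of noisy links on $p$, so that $w_p=B+\gamma n_p$.

For an allocation $\phi$, the $kr$ diagonal entries of $M$ at noisy links sum to $\sum_p\phi_pn_p/g(w_p)$. Each remaining diagonal entry is at most $1/g(B)$. As $r\to\infty$ with the other parameters fixed, Hadamard's inequality and the AM–GM inequality give, uniformly in $\phi$,

$$
kr\,\det M^{1/d}\le\sum_p\phi_p\frac{n_p}{g(B+\gamma n_p)}+o(1). \tag{14}
$$

To bound $Z$ from below, put weight $1/(k+1)$ on each of the $k+1$ paths without noisy links. Add total weight one on random paths from $v_0$. Independently at each stage, these take a uniformly chosen noisy link with probability $\rho=k^{-1/2}$, and the clean link otherwise. Reading a path backward from $v_{k+1}$ shows that $c_p\le g(B)+n_p\gamma g'(B+2\gamma)$. The induced flow therefore has

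$$
c(t)\le2g(B)+k\rho\gamma g'(B+2\gamma).
$$

For $u\in\mathbb R^L$, let $\alpha_0,\dots,\alpha_k$ be its sums over the paths without noisy links. For each noisy link $l$, let $u_l'$ be $u_l$ minus the value on the parallel clean link. This change of coordinates has determinant $\pm1$. Keeping only the variance of the random paths gives

$$
u^TMu\ge\frac1{k+1}\sum_i\alpha_i^2+\frac{\rho(1-\rho)}r\sum_l(u_l')^2 .
$$

In particular, the corridor is identifiable. By Theorem 4 and homogeneity,

$$
\liminf_{r\to\infty}\,kr\,Z\ \ge\ \frac{k\rho(1-\rho)}{2g(B)+k\rho\gamma g'(B+2\gamma)}\ \xrightarrow[k\to\infty]{}\ \frac1{\gamma g'(B+2\gamma)}. \tag{15}
$$

Combining (14) and (15),

$$
\sup\frac Z{\mathrm{OPT}}\ge\inf_{y>0}\frac{g(B+y)}{y\,g'(B+2\gamma)}.
$$

For jitter the right side is $2B/(B+2\gamma)$. For loss it is at least $e(1-e^{-B})e^{-2\gamma}$. Let $\gamma\to0$ and $B\to\infty$. Part 1 of Theorem 1 supplies the matching upper bounds. ∎

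*Remark:* This also verifies the claims of Section I-D. A shortest basis has $n_p\le1$, so the sum in (14) is at most $1/g(B)$. By (15) and $\mathrm{OPT}\ge Z/\kappa$, its efficiency is $O(\gamma)$ for fixed $B$ and suitably large $k,r$. For uniform probing of $P$, the sum tends to $k/g(B+\gamma k)$ as $r\to\infty$, and this tends to zero with growing $k$.

### B. Rules with Loops

If a rule allows loops, one might simply discard the walks that repeat a node. The problem then becomes intractable.

**Proposition 10.** *Let $T$ be arbitrary, and let $P$ consist of the permitted terminal-to-terminal walks that repeat no node. In either model, approximating OPT within any constant factor is NP-hard, even for identifiable networks.*

*Proof.* Given a graph, a set of permitted two-link turns and two nodes, it is NP-complete to decide whether a permitted simple path joins the nodes [17]. Take such an instance, and give its links terminals only at those two nodes. At each end of each original link $l$, attach a new pendant link. Give it terminals at both ends and one further turn, shared with $l$.

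The single pendant links and the three-link paths pendant–$l$–pendant form a basis, so the network is identifiable. Give the pendant links $\theta=1/2$. Give the original links $\theta=2^{-d^2}$ for jitter and $\theta=1-2^{-d^2}$ for loss.

If the required path does not exist, every $p\in P$ contains a pendant link. Then $g(w_p)\ge1/4$, and Hadamard's inequality gives $\mathrm{OPT}\le4$.

If it exists, exchange it into the basis above. It has $g(w_p)=O(d\,2^{-d^2})$, while the other basis paths have $g(w_p)=O(1)$. The incidence matrix has a nonzero integer determinant. Uniform probing of this basis therefore gives $\mathrm{OPT}=\Omega(2^d/d)$. ∎
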